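\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Logistic Regression Beyond the Critical Stepsize:\\
Edge of Stability and Finite-Sample Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent (GD) on the logistic loss, with $n$ i.i.d.\ samples in dimension $d$ and a true parameter $\theta^*$ of norm $R$, when the stepsize $\eta$ exceeds the critical value $\eta_c$ at which $\theta^*$ loses stability. Existing estimation guarantees stop at $\eta_c$. We show that beyond it GD follows a precise law. For any smooth sub-Gaussian design with a strong signal and any $\eta\ge1.1\eta_c$, GD with zero initialization and a tiny random perturbation reaches the edge of stability in $O(R^2)$ steps. The top eigenvalue of the empirical Hessian then stays at $2/\eta$ and the iterate stays at $(\eta/\eta_c)\theta^*$, both up to a relative error $\tilde O(R^{-2/3}+\sqrt{\eta d/n})$, provided this error is small. For Gaussian design with a strong signal, $\eta_c<\eta\le2\eta_c$ and $n\gtrsim_{R,\eta}d\log n$, no perturbation is needed: from almost every initialization, GD converges to an exact period-two orbit with sharpness $2/\eta+O_{R,\eta}(\sqrt{d\log n/n})$. Finally, we show that estimation does not require convergence. Under Gaussian design and $n\gtrsim Rd\log n$, an explicit average of the iterates attains the minimax direction error $\tilde O(\sqrt{d/(nR)})$, simultaneously for all initializations and all stepsize sequences that are run for long enough.
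\end{abstract}

\section{Introduction}
In logistic regression one observes $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{0,1\}$ with $y_i|x_i\sim{\rm Bernoulli}(s(x_i^\top\theta^*))$, where $s(a)=1/(1+\exp(-a))$. The model is commonly fitted by applying gradient descent to the logistic loss:
\begin{equation}\label{gd}\tag{GD}
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad
L(\theta)=\frac1n\sum_{i=1}^n\Big(\log\big(1+\exp(x_i^\top\theta)\big)-y_ix_i^\top\theta\Big).
\end{equation}
Let $\calL=\E L$ and $R=\|\theta^*\|$. The \emph{sharpness} and the \emph{critical stepsize} are
\[
S(\theta)=\lambda_{\max}(\nabla^2L(\theta)),\qquad
\eta_c=2/\lambda_{\max}(\nabla^2\calL(\theta^*)).
\]

On the estimation side, Chen and Mazumdar \cite{CM1} recently bounded $\|\theta_t-\theta^*\|$ under Gaussian design, both for constant stepsizes and, locally, for large stepsizes of order $R$. Their proofs show that a GD step is an approximate contraction toward $\theta^*$. All their stepsizes therefore lie below $\eta_c$.

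On the optimization side, much of the interest in large stepsizes comes from the \emph{edge of stability} \cite{Cohen}: in neural network training, the sharpness rises to $2/\eta$ and remains there while the iterates oscillate. In logistic regression with noisy labels, lasting oscillations are forced once $\eta>\eta_c$.

This paper treats both questions for $\eta>\eta_c$, over a class of designs that contains the Gaussian one.

\begin{assumption}[Smooth design]\label{as}
The samples are i.i.d.\ from the logistic model, with $d\ge3$ and $R\ge1$. There is $K\ge1$ such that, for every $V\in\mathbb R^{d\times3}$ with orthonormal columns, $V^\top x_i$ has a $C^2$ density $p_V$ with
\[
p_V(0)\ge1/K,\qquad \|\nabla^jp_V(z)\|\le K\exp(-\|z\|^2/K)\quad(j=0,1,2).
\]
\end{assumption}
The assumption holds with a dimension-free $K$ for $N(0,\Sigma)$ whenever the spectrum of $\Sigma$ is bounded above and below. More generally, it holds for any sub-Gaussian vector plus independent Gaussian noise of constant variance. No symmetry is required.

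\subsection{Related Works}
\noindent\textbf{Parameter estimation.}
Under Gaussian design and $n\gtrsim Rd$, the minimax error for the direction $\theta^*/R$ is of order $\sqrt{d/(nR)}$. The lower bound is due to \cite{HM}. It is attained by the maximum likelihood estimator (MLE) \cite{CLM} and, up to logarithms, by the iterative method of \cite{MM}. For the full parameter, \cite{CLM} gives the MLE bound $O(\sqrt{R^3d/n})$, while \cite{CM2} refines it and determines the minimax rate $\sqrt{Rd/n}+\sqrt{R^3/n}$. For \eqref{gd} with $\eta<\eta_c$, the bound of \cite{CM1} is $O(\sqrt{R^5d/n})$ and requires $n\gtrsim R^6d\log n$.

\smallskip\noindent\textbf{Large stepsizes in logistic regression.}
On separable data the oscillations are transient and the sharpness tends to zero \cite{WBL,WBTY,Tarmoun}. As $\eta\to\infty$, GD becomes a batch perceptron \cite{Tyurin}. On non-separable data, \cite{Meng1} constructs stable cycles below the stability threshold and observes period doubling and chaos above it. For the population loss with uniform spherical design, \cite{Meng2} proves global convergence below the threshold.

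\smallskip\noindent\textbf{Edge of stability.}
Damian, Nichani and Lee \cite{DNL} identified \emph{self-stabilization}: oscillations reduce the sharpness through the third derivative of the loss. Their analysis assumes progressive sharpening and an eigengap along the trajectory. Litman \cite{Litman} showed for general losses that a weighted time average of the curvature along the steps tends to $2/\eta$; this bounds the top eigenvalue from below only. Detailed results are available for stylized models, e.g., \cite{ChenBruna,Liu,Nguyen}. We know of no earlier result that confines the sharpness to $2/\eta$ from both sides in non-separable logistic regression, or that gives an estimation rate for $\eta>\eta_c$.

\subsection{Our Contributions}
What does GD do once $\theta^*$ is unstable? Can the edge of stability occur in a convex, underparameterized statistical model? Do the iterates still estimate $\theta^*$? Our answers are as follows.
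\begin{itemize}
\item For smooth designs with a strong signal, slightly perturbed GD reaches the edge of stability in $O(R^2)$ steps and stays there. The stepsize may range from $1.1\eta_c$ to $n/d$, up to logarithms (cf.\ Theorem \ref{thm:eos}).
\item For Gaussian design with a strong signal and $\eta_c<\eta\le2\eta_c$, unperturbed GD converges from almost every initialization to a period-two orbit. For the population loss, the limiting sharpness is exactly $2/\eta$ (cf.\ Theorem \ref{thm:cycle}).
\item For arbitrary stepsizes, averaging recovers the minimax direction error up to a logarithm. This holds for Gaussian design and, with an extra term $R^{-2}$, for all smooth designs (cf.\ Theorem \ref{thm:avg}).
\end{itemize}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and set
\[
e=\frac{\theta^*}{R},\quad P=I-ee^\top,\quad D=\frac{d\log n}{n},\quad
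\alpha(\theta)=\angle(e,\theta),\quad
\Delta(\theta)=\alpha(\theta)+\frac1{1+\|\theta\|}+\frac1R .
\]
Angles lie in $[0,\pi]$, and $\angle(v,0)=0$. Unless stated otherwise, $c,C$ and the constants in $O(\cdot),\lesssim,\asymp$ depend only on $K$. The notation $\tilde O$ hides logarithmic factors.

\smallskip\noindent\textbf{Overview.}
Section \ref{sec:eos} states the results on the dynamics and outlines their proofs. Section \ref{sec:est} treats estimation, and Section \ref{sec:con} concludes. Theorems \ref{thm:eos}, \ref{thm:cycle}, \ref{thm:avg} are proved in Appendices \ref{app:eos}, \ref{app:cycle}, \ref{app:avg}, using the lemmas of Appendix \ref{app:lem}.

\section{Edge of Stability}\label{sec:eos}
\subsection{Smooth Designs}
An unstable fixed point is still a fixed point, so some genericity is needed to leave it. As in the literature on escaping saddle points \cite{Jin}, we first supply it by a small perturbation:
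\begin{equation}\label{pgd}
\theta_0=0,\qquad \theta_{t+1}=\theta_t-\eta\big(\nabla L(\theta_t)+\zeta_t\big),\qquad
\zeta_t\stackrel{\rm i.i.d.}{\sim}N(0,\sigma^2I_d/d),
\end{equation}
where the $\zeta_t$ are independent of the data.

\begin{theorem}[Edge of stability]\label{thm:eos}
Under Assumption \ref{as}, there exist $c,C>0$ such that the following holds. Let $\eta\ge1.1\eta_c$ and $0<\sigma\le R^{-4}$, and suppose that
\begin{equation}\label{delta}
\delta:=\log\Big(\frac d\sigma\Big)\bigg(\frac1{R^{2/3}}+\sqrt{\frac{\eta\,d\log n}{n}}\bigg)\le c.
\end{equation}
Then with probability at least $1-n^{-d}-\sigma$, the iterates \eqref{pgd} satisfy
\begin{equation}\label{eos}
\Big|\frac{\eta}{2}S(\theta_t)-1\Big|\le C\delta,\qquad
\Big\|\frac{\eta_c}{\eta}\theta_t-\theta^*\Big\|\le C\delta R,\qquad
\forall\, t\in[CR^2,1/\sigma].
\end{equation}
Moreover, the average of $\alpha(\theta_t)^2$ over any $\lceil R^2\rceil$ consecutive times in this range is $\asymp R^{-2}$.
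\end{theorem}

\begin{rem}
The bound \eqref{eos} is two-sided, holds at every step in the stated range, and needs no eigengap or assumption on the trajectory. Since $\eta_c\asymp R$, the ratio $\eta/\eta_c$ can be as large as $n/(Rd)$ up to logarithms. For $\eta\asymp\eta_c$, the sample size is within logarithmic factors of the threshold $n\asymp Rd$ at which the MLE exists under Gaussian design \cite{CLM}. The size $\sigma$ of the perturbation enters the error only through its logarithm.
\end{rem}

\begin{rem}
The theorem also exhibits \emph{progressive sharpening}. For $x_i\sim N(0,I_d)$, the first step gives $S(\theta_1)\approx1/\eta$, and Lemma \ref{lem:step} shows that the rise to $2/\eta$ takes $\Omega(R^2)$ steps. So the burn-in time has the right order. The perturbation cannot simply be dropped. For the Gaussian population loss and $\eta_c<\eta\le cR^3$, GD from $0$ never leaves the line $\mathbb R\theta^*$ and converges along it to the unstable point $\theta^*$.
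\end{rem}

\subsection{Gaussian Design}
For $x_i\sim N(0,I_d)$ we can remove the perturbation and identify the limit. Following \cite{CM1}, let $g\sim N(0,1)$ and
\[
m(\tau)=\E[s'(\tau g)],\qquad q(\tau)=\tau m(\tau),\qquad F(\theta)=m(\|\theta\|)\theta .
\]
We use the following facts from \cite[Appendices A.2 and D]{CM1}. The gradient is $\nabla\calL(\theta)=F(\theta)-F(\theta^*)$. The Hessian $\nabla^2\calL(\theta)$ has eigenvalue $q'(\|\theta\|)$ along $\theta$ and $m(\|\theta\|)$ on $\theta^\perp$. For $\tau>0$,
\begin{equation}\label{gaussfacts}
0<q'(\tau)=\E[s'(\tau g)g^2]<m(\tau),\qquad m(\tau)\asymp(1+\tau)^{-1},\qquad q'(\tau)\asymp(1+\tau)^{-3}.
\end{equation}
Finally, $q$ increases from $0$ to $1/\sqrt{2\pi}$. It follows that $m$ is decreasing and $\eta_c=2/m(R)$.

\begin{theorem}[Global convergence to a period-two orbit]\label{thm:cycle}
There is a universal constant $R_0$ such that the following holds. Let $x_i\sim N(0,I_d)$, $d\ge3$, $R\ge R_0$ and $\eta=\gamma\eta_c$ with $1<\gamma\le2$. Define $r_\eta$ by $m(r_\eta)=2/\eta$. There is $C_1$, depending only on $(R,\eta)$, such that if $n\ge C_1d\log n$, then with probability at least $1-n^{-d}$, for Lebesgue-almost every $\theta_0$, the iterates \eqref{gd} satisfy
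\[
\theta_{2t}\to\theta^+,\qquad\theta_{2t+1}\to\theta^-,\qquad\theta^+\ne\theta^-,
\]
and for some unit vector $u\perp\theta^*$,
\begin{equation}\label{cycle}
\Big\|\theta^\pm-\Big(\gamma\theta^*\pm\sqrt{r_\eta^2-\gamma^2R^2}\,u\Big)\Big\|
+\Big|S(\theta^\pm)-\frac2\eta\Big|\le C_1\sqrt{\frac{d\log n}{n}}.
\end{equation}
With $\calL$ in place of $L$, the same holds and the left side of \eqref{cycle} is zero.
\end{theorem}

\begin{rem}
The exact value $2/\eta$ has a short explanation. A period-two orbit of the population iteration satisfies $(\eta m(\|\theta^+\|)-2)\theta^+=(\eta m(\|\theta^-\|)-2)\theta^-$. Unless $\theta^\pm$ are collinear, both coefficients vanish. The work lies in proving that these orbits attract almost every initialization, and that exact periodicity survives sampling. In particular, no period-doubling cascade of the kind observed in \cite{Meng1} occurs in this range. The constant $C_1$ comes from a compactness argument and is not explicit.
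\end{rem}

\subsection{Technical Overview}
Beyond $\eta_c$ there is no contraction toward $\theta^*$, so the approximate invertibility condition of \cite{CM1} is unavailable. We use instead that $\calL$ is close to a positively homogeneous function, the ReLU loss with noiseless labels. Rescale $\theta$ by a multiple of $\eta$ and write it as $ae+b$ with $b\perp e$. One step is then approximately
\[
a'\approx a+\frac{\ip{b}{Hb}}{a^2}-p,\qquad b'\approx\Big(I-\frac{2H}{a}\Big)b,\qquad \eta S\approx\frac2a,
\]
where $\|H\|=1$ and $p\asymp R^{-2}$. Label noise produces the drift $p$, which shrinks the norm and sharpens the loss. Oscillations increase the norm and flatten it. This is the mechanism of \cite{DNL}, derived here from the model.

\smallskip\noindent\textbf{Smooth designs.}
A coupling argument adapted from \cite{Jin} shows that $a$ cannot stay much below $1$. The main difficulty is to show that the resulting oscillation does not throw $a$ far above $1$. The quantity $2(a-1)^2+\|b\|^2$ is nearly conserved, but for asymmetric designs its cubic error is too large. We cancel this error with a cubic correction, take a square root and subtract $a-1$. The result decreases at every step outside an $O(\delta)$ neighborhood of $(1,0)$.

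\smallskip\noindent\textbf{Gaussian design.}
The population dynamics are planar, and an exact identity yields a Lyapunov inequality on a globally absorbing set. For the empirical loss, the direction of oscillation can still drift. A cone argument shows that this drift increases the edge coupling of \cite{Litman}, and the \L ojasiewicz inequality then forces it to stop.

\section{Estimation under Arbitrary Stepsizes}\label{sec:est}
By Theorem \ref{thm:eos}, a typical iterate at the edge of stability is a poor estimator. Its norm is inflated by $\eta/\eta_c$, and the root-mean-square direction error is of order $1/R$ however large $n$ is. We now show that the trajectory still determines $\theta^*$ accurately. Consider any recursion
\begin{equation}\label{anygd}
\theta_{t+1}=\theta_t-\eta_t\big(\nabla L(\theta_t)+\zeta_t\big),\qquad \eta_t>0,\quad 0\le t<T,
\end{equation}
with arbitrary vectors $\zeta_t$; plain GD has $\zeta_t=0$. For a function $h$, write
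\[
\overline{h}=\frac{\sum_{t<T}\eta_th(\theta_t)}{\sum_{t<T}\eta_t},\qquad\text{and set}\qquad
\tau_T=\frac{\|\theta_0\|+R+\max_t\eta_t}{\sum_{t<T}\eta_t}+\max_t\|\zeta_t\|.
\]

\begin{theorem}[Estimation without convergence]\label{thm:avg}
Under Assumption \ref{as}, there exist $c,C>0$ such that if $n\ge CRd\log n$, then with probability at least $1-n^{-d}$ the following holds simultaneously for all recursions \eqref{anygd} with $\tau_T\le cR^{-2}$.
\begin{enumerate}
\item[(a)] The average direction $\hat w=\overline{\theta/\|\theta\|}$, with $0/0=0$, satisfies
\[
\|\hat w-e\|\le C\bigg(\sqrt{\frac{d\log n}{nR}}+\frac1{R^2}+\tau_T\bigg).
\]
\item[(b)] If $x_i\sim N(0,I_d)$, then $\hat\theta=F^{-1}(\overline F)$ satisfies
\[
\Big\|\frac{\hat\theta}{\|\hat\theta\|}-e\Big\|\le C\bigg(\sqrt{\frac{d\log n}{nR}}+\tau_T\bigg),\qquad
\|\hat\theta-\theta^*\|\le C\bigg(\sqrt{\frac{R^3d\log n}{n}}+R^3\tau_T\bigg).
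\]
\end{enumerate}
\end{theorem}
The estimator in (b) is well defined because $F$ maps $\mathbb R^d$ bijectively onto an open ball. Neither estimator uses $R$.

\begin{rem}
The stepsizes may be arbitrarily large and may depend on the data, and the trajectory may be chaotic. For plain GD with $\theta_0=0$ and any constant $\eta\gtrsim R$, we have $\tau_T\lesssim1/T$, so $T\gtrsim\sqrt{R^3n/d}$ steps make $\tau_T$ negligible. The direction error in (b) then matches the lower bound of \cite[Theorem 1]{HM} up to $\sqrt{\log n}$, and so does (a) when $n\lesssim R^3d$. Compared with the GD guarantees of \cite{CM1}, the sample size drops from $R^6d$ to $Rd$ and the error from $\sqrt{R^5d/n}$ to $\sqrt{R^3d/n}$, up to logarithms. However, the dependence on $T$ is no longer geometric, and the full parameter bound is not the minimax rate of \cite{CM2}.
\end{rem}

\begin{rem}
Gradients average to zero along any bounded trajectory, which is the principle behind herding \cite{Welling}. The additional step here is that the component of this identity along $\theta^*$ confines the iterates, in mean square, to angle $O(1/R)$. In that region the sampling error is smaller by a factor $\sqrt R$.
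\end{rem}

\section{Conclusion}\label{sec:con}
Beyond the critical stepsize, GD for logistic regression inflates the parameter until the sharpness is $2/\eta$, and then oscillates around the true direction. Averaging removes the oscillation and recovers the optimal direction error up to a logarithm. Several questions remain open. Theorem \ref{thm:eos} uses a perturbation, and we do not claim that the exponent $2/3$ is sharp. Theorem \ref{thm:cycle} stops at $2\eta_c$ and is not quantitative in $R$. Both require a strong signal.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16(2), 2005.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLM} H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
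\bibitem{CM1} J. Chen, A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683.
\bibitem{CM2} J. Chen, A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
\bibitem{ChenBruna} L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. \emph{ICML}, 2023.
\bibitem{Cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem{DNL} A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem{HM} D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}, 2024.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
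\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{Litman} E. Litman. The origin of edge of stability. arXiv:2604.20446.
\bibitem{Liu} L. Liu, Z. Zhang, S. Du, T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809.
\bibitem{MM} N. Matsumoto, A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. \emph{COLT}, 2025.
\bibitem{Meng2} S. Y. Meng, B. Goujaud, A. Orvieto, C. De Sa. Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228.
\bibitem{Meng1} S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.
\bibitem{Nguyen} Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.
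\bibitem{Tarmoun} S. Tarmoun, L. E. MacDonald, K. Emmanouilidis, Z. Xu, R. Vidal. Classification with large-step gradient descent: unifying self-stabilization and convergence rates. arXiv:2611.17459.
\bibitem{Tyurin} A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. \emph{AAAI}, 2025.
\bibitem{Welling} M. Welling. Herding dynamical weights to learn. \emph{ICML}, 2009.
\bibitem{WBTY} J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem{WBL} J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:eos} (Edge of Stability)}\label{app:eos}
Put $\varepsilon=R^{-2/3}+\sqrt{\eta D}$ and $\ell=\log(d/\sigma)\ge1$, so that $\delta=\ell\varepsilon$ and $R^{-2}\le\varepsilon^3$. The constant in \eqref{delta} is chosen last. Hence $\delta$, $\varepsilon$ and $1/R$ are as small as needed.

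\subsection{Reduced Dynamics}
Let $f$ and $H_0$ be as in Lemma \ref{lem:exp}. Set
\[
\lambda_0=\|H_0\|\asymp1,\qquad H=H_0/\lambda_0,\qquad r_*=\eta\lambda_0/2,\qquad \psi(z)=f(e+z)/\lambda_0\quad(z\perp e).
\]
By that lemma, $cP\preceq H\preceq P$ and
\begin{equation}\label{rstar}
r_*=(\eta/\eta_c)R\,(1+O(1/R))\ge1.09R .
\end{equation}
Also $\psi(0)=0$, and for bounded $z$,
\begin{equation}\label{psi}
\nabla\psi(z)=Hz+\nabla\psi_3(z)+O(\|z\|^3),
\end{equation}
where $\psi_3$ is a homogeneous cubic with $\|\nabla\psi_3(z)\|\lesssim\|z\|^2$.

Since $RD\lesssim\varepsilon^2$, Lemma \ref{lem:conc} applies, and we condition on data in its event. By Gaussian concentration, with probability at least $1-\sigma/2$,
\begin{equation}\label{noise}
\|\zeta_t\|\le C\sigma\sqrt{\log(1/\sigma)}\le R^{-3},\qquad\forall\,t\le2/\sigma .
\end{equation}
Write $v_t=\theta_t/r_*=a_te+b_t$ with $b_t\perp e$. Under \eqref{noise}, Lemma \ref{lem:bdd} gives $\|v_t\|\le A_0$ for a constant $A_0\ge2$. Lemmas \ref{lem:mom} and \ref{lem:conc} give
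\[
a_1=(2/\lambda_0)\big(G_e(0)-G_e(\theta^*)\big)+O(\varepsilon)\ge2a_{\min}
\]
for a constant $a_{\min}\in(0,1/4]$. Let $\Omega=\{v:a\ge a_{\min},\ \|v\|\le A_0\}$. A prime on a variable denotes its value at the next step.

\begin{lem}[One step]\label{lem:step}
For $v\in\Omega$ and $\|\zeta\|\le R^{-3}$, with $\nu=\varepsilon(\|b\|+1/R)$,
\begin{align}
&a'=a+g-p,\qquad g\asymp\|b\|^2,\qquad g=a^{-2}\ip{b}{Hb}+O\big((\|b\|+\varepsilon)\|b\|^2\big),\label{stepa}\\
&b'=b-2k,\qquad k=\nabla\psi(b/a)+O(\nu),\label{stepb}\\
&\eta\nabla^2L(r_*v)=2H/a+O(\|b\|+\varepsilon).\label{stepH}
\end{align}
Here $|p|\lesssim R^{-2}$, and $p\gtrsim R^{-2}$ if $a\ge0.99$ and $\|b\|$ is at most a small constant.
\end{lem}
\begin{proof}
We have $v'=v-(2/\lambda_0)(\nabla L(\theta)+\zeta)$ with $\theta=r_*v$. On $\Omega$, $\|\theta\|\asymp\eta\gtrsim R$, $\alpha\asymp\|b\|$ and $\Delta\asymp\|b\|+1/R$. Since $D/\Delta\le RD\lesssim\varepsilon^2$, Lemma \ref{lem:conc} shows that $\nabla L-\nabla\calL+\zeta$ has norm $O(\varepsilon\Delta)$ and $e$-component $O(\varepsilon\Delta^2)$.

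By homogeneity, $f(v)/\lambda_0=a\psi(z)$ with $z=b/a$. Its gradient in $b$ is $\nabla\psi(z)$. Its derivative in $a$ is $\psi(z)-\ip{z}{\nabla\psi(z)}=-\frac12\ip{z}{Hz}+O(\|z\|^3)$, and the negative of this derivative is $\asymp\|b\|^2$ by Lemma \ref{lem:exp}(i). We put the error $O(\varepsilon\|b\|^2)$ into $g$, and let
$p=(2/\lambda_0)\ip{e}{\nabla\calL-\nabla f}+O(\varepsilon R^{-2})$.
Lemma \ref{lem:exp}(ii) now gives \eqref{stepa}, \eqref{stepb} and $|p|\lesssim R^{-2}$. If $a\ge0.99$, then $\|\theta\|\ge1.07R$, and Lemma \ref{lem:exp}(iii) gives the lower bound on $p$.

Finally, $\eta\nabla^2f(\theta)=(2/\lambda_0)\nabla^2f(v)=2H/a+O(\|b\|)$. By \eqref{delta}, $\|\theta\|\le n$. So Lemmas \ref{lem:exp}(ii) and \ref{lem:conc} bound $\eta\|\nabla^2L-\nabla^2f\|$ by $O(1/\eta+\sqrt{\eta D}+\eta D)=O(\varepsilon)$.
\end{proof}

\subsection{Bounding $a_t$ from Below (instability)}
Let $N=\lfloor c_1/\varepsilon\rfloor$ for a small constant $c_1$, and let $\delta'=(40/c_1)\delta$. By \eqref{stepa}, $a$ falls by at most $C\varepsilon^3$ per step in $\Omega$. Hence it falls by at most $\varepsilon^2$ in $N+1$ steps.

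Call a time $1\le t\le1/\sigma$ \emph{bad} if
\[
2a_{\min}\le a_t\le1-\delta'\qquad\text{and}\qquad a_{t+j}<a_t+\varepsilon^2\quad(1\le j\le N+1).
\]
Suppose $t$ is bad and \eqref{noise} holds. Then the iterates in this window remain in $\Omega$, and each increment of $a$ is at most $2\varepsilon^2$. By \eqref{stepa}, $\|b_{t+j}\|\lesssim\varepsilon$ for $j\le N$. Thus $v_{t+1},\dots,v_{t+N}$ lie in a ball $\mathcal B\subset\Omega$ with center $a_te$ and radius $C\varepsilon$, where $C$ does not depend on $c_1$.

We show that this is unlikely. Let $u$ be a unit vector with $Hu=u$, and let $J=I-2H/a_t$. Then $Ju=-\Lambda u$, where $\Lambda=\|J\|=2/a_t-1\ge1+\delta'$. By \eqref{stepH}, the Jacobian of the update is $J+O(\varepsilon)$ on $\mathcal B$. Condition on all the randomness except $\ip{u}{\zeta_t}$. Suppose two values of this variable differ by $h$ and both keep $v_{t+1},\dots,v_{t+N}$ in $\mathcal B$. The two trajectories differ at time $t+N$ by $\pm(2h/\lambda_0)\prod_{j=1}^{N-1}(J+E_j)u$, with $\|E_j\|\le C\varepsilon$. For small $c_1$,
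\[
\Big\|\prod_{j=1}^{N-1}(J+E_j)u\Big\|\ge2\Lambda^{N-1}-(\Lambda+C\varepsilon)^{N-1}\ge\frac12\Lambda^{N-1}\ge\frac12\exp(10\ell).
\]
Hence $|h|\lesssim(\sigma/d)^{10}$. The density of $\ip{u}{\zeta_t}$ is at most $\sqrt d/\sigma$, so the probability of staying in $\mathcal B$ is at most $\sigma^3$. By a union bound, with probability at least $1-\sigma$, \eqref{noise} holds and no time is bad. The rest of the proof is deterministic and concerns $t\le1/\sigma$.

Starting from $t=1$, and until $a$ exceeds $1-\delta'$, it gains $\varepsilon^2$ in successive windows of length at most $N+1$. So it exceeds $1-\delta'$ at a time $T_1\lesssim N\varepsilon^{-2}\lesssim R^2$. If it later drops to $1-\delta'$ or below, it lands above $1-\delta'-\varepsilon^2$ and the same argument restarts. Therefore
\begin{equation}\label{lower}
a_t\ge1-2\delta',\qquad\forall\,t\ge T_1.
\end{equation}

\subsection{Approaching the Edge (progressive sharpening)}\label{sec:approach}
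Put $X=a-1$ and $\omega=|X|+\|b\|$. Fix a small constant $\omega_1>0$. We claim that $\omega\le\omega_1$ at some time $T_2\ge T_1$ with $T_2\lesssim R^2$.

Let $c_2$ be a constant much smaller than $\omega_1$. While $\|b\|>c_2$, \eqref{stepa} shows that $a$ grows by a constant per step. Since $a\le A_0$, we reach $\|b\|\le c_2$ within $O(1)$ steps after $T_1$. Next, while $\|b\|\le c_2$ and $X\ge\omega_1/2$, the matrix $I-2H/a$ has norm at most $1-c\omega_1$ on $e^\perp$. Then \eqref{psi} and \eqref{stepb} give
\[
\|b'\|\le(1-c\omega_1/2)\|b\|+C\varepsilon/R .
\]
So $\|b\|$ stays below $c_2$ and is $O(\varepsilon/R)$ after $O(\log R)$ steps. From then on, $a$ falls by at least $cR^{-2}$ per step. Hence $X<\omega_1/2$ and $\|b\|\le c_2$ after $O(R^2)$ steps. Together with \eqref{lower}, this proves the claim.

\subsection{Staying at the Edge (self-stabilization)}
Suppose $\omega\le\omega_0$ for a small constant $\omega_0$, and define
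\[
U=2X^2+\|b\|^2+6\psi_3(b),\qquad V=\sqrt U-X .
\]
Then $\sqrt U\asymp V\asymp\omega$. Let $j=(I-H)b$ and $\mu=\omega\|b\|+\nu$. By \eqref{psi} and \eqref{stepb},
\[
k=Hb+h,\qquad h=-XHb+\nabla\psi_3(b)+O(\omega^2\|b\|+\nu),\qquad\|h\|\lesssim\mu .
\]
Using $k-b=h-j$ and $\ip{b}{\nabla\psi_3(b)}=3\psi_3(b)$, we obtain
\begin{align*}
\|b'\|^2-\|b\|^2&=4\ip{Hb+h}{h-j}\\
&=-4\ip{Hb}{j}-4X\ip{b}{Hb}+12\psi_3(b)+O\big(\mu\|j\|+\mu^2+\nu\|b\|\big).
\end{align*}
By \eqref{stepa}, $X'-X=\ip{b}{Hb}-p+O((\omega+\varepsilon)\|b\|^2)$, so
\[
2X'^2-2X^2=4X\ip{b}{Hb}-4Xp+O\big((\omega^2+\varepsilon)\|b\|^2+R^{-4}\big).
\]
Since $b'+b=2(j-h)$, $\psi_3$ is odd and $(\|b\|+\|b'\|)^2\lesssim\mu$,
\[
6\psi_3(b')-6\psi_3(b)=-12\psi_3(b)+O(\mu\|j\|+\mu^2).
\]
When we add the three identities, the terms $X\ip{b}{Hb}$ and $\psi_3(b)$ cancel. Moreover $\ip{Hb}{j}\ge c\|j\|^2$, which absorbs $O(\mu\|j\|)$ at the cost of $O(\mu^2)$. Thus
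\[
U'-U\le-4Xp+C(\omega^2+\varepsilon)(\|b\|^2+R^{-2}).
\]
By concavity of the square root,
\begin{equation}\label{dV}
V'-V\le-\ip{b}{Hb}+p\Big(1-\frac{2X}{\sqrt U}\Big)+C\Big(\omega+\frac\varepsilon\omega\Big)(\|b\|^2+R^{-2}).
\end{equation}

Suppose $C_2\delta'\le\omega\le\omega_0$ with $C_2\ge4$. By choosing $C_2$ large and $\omega_0$ small, we make $\omega+\varepsilon/\omega$ as small as we wish. Let $C_3$ be a large constant. There are two cases.
\begin{itemize}
\item If $\|b\|\ge C_3/R$, the first term of \eqref{dV} dominates the others.
\item If $\|b\|<C_3/R\le C_3\varepsilon^{3/2}$, then $\|b\|\le\omega/100$ and $|X|>2\delta'$. By \eqref{lower}, $X>0$. Hence $2X/\sqrt U\ge1.3$, and the second term is at most $-0.3p$.
\end{itemize}
In both cases $V'-V\le-cR^{-2}$.

In general $\omega'\lesssim\omega+\varepsilon$, so $\omega<C_2\delta'$ implies $V'\lesssim\delta$. Take $\omega_1$ in Appendix \ref{sec:approach} much smaller than $\omega_0$. By induction, for $t\ge T_2$ we have $\omega_t\le\omega_0$ and
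\[
V_t\le\max\{V_{T_2}-c(t-T_2)R^{-2},\ C\delta\}.
\]
Hence $\omega_t\lesssim\delta$ for $t\ge CR^2$, and \eqref{eos} follows from \eqref{stepH} and \eqref{rstar}. Finally, sum \eqref{stepa} over $\lceil R^2\rceil$ such times. This gives $\sum g=\sum p+O(\delta)\asymp1$. Since $g\asymp\alpha^2$, the last claim follows. \qed

\section{Proof of Theorem \ref{thm:cycle} (Period-Two Orbit)}\label{app:cycle}
\subsection{Planar Dynamics}
Notation in this appendix is independent of Appendix \ref{app:eos}. Let
\[
v=\theta/r_\eta,\quad r=\|v\|,\quad a=\ip ev,\quad b=\|Pv\|,\quad
Q=Q(r)=\frac{q(rr_\eta)}{q(r_\eta)},\quad \rho=\frac{q(R)}{q(r_\eta)}<1 .
\]
The function $Q$ is increasing, $Q(r)/r$ is decreasing, and $Q(1)=1$. The true parameter corresponds to $r_0e$, where $r_0=\rho/\gamma$ and $Q(r_0)=\rho$. Population GD is the map $\Psi(v)=2\rho e-(2Q-r)v/r$. Thus
\begin{equation}\label{planar}
a'=a+2(\rho-Q\cos\alpha),\qquad b'=\frac{|2Q-r|}{r}\,b,\qquad r'^2=(2Q-r)^2-4\rho(\rho-a').
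\end{equation}

In the next two subsections, $o(1)$ refers to $R\to\infty$, uniformly in $\gamma\in(1,2]$ and $r\ge0.4$. We have $\rho=1-o(1)$, so $r_0\ge\frac12-o(1)$. Let $\kappa=Q'(1)=o(1)$. By \eqref{gaussfacts} and a change of variables, $\tau^3q'(\tau)$ has a positive limit. Hence $Q'(r)=(1+o(1))\kappa r^{-3}$, and integration gives
\begin{equation}\label{asym}
Q^2-1=(1+o(1))\kappa(1-r^{-2}),\qquad 1-\rho^2\le(3+o(1))\kappa .
\end{equation}
Define
\begin{equation}\label{diss}
z=\frac rQ-1=(1+o(1))(r-1),\qquad
\mathcal E(r)=2z(Q^2-1)=(2+o(1))\kappa\frac{(r-1)^2(r+1)}{r^2}.
\end{equation}

\subsection{A Lyapunov Inequality}
For $a>0$, let
\[
h(a)=\frac{(\rho-a)_+^3}{3a},\qquad U=(a-\rho)^2+\frac{b^2}2+h(a),\qquad W=U-(1-\rho^2)\log b .
\]
Apart from $h$, the function $W$ has the form of the potential used in \cite{DNL} for a continuous-time model. The term $h$ pays for the discretization error.

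Put $A=zQ\cos\alpha$ and $B=\rho-Q\cos\alpha$, so that $a-\rho=A-B$ and $a'-\rho=A+B$. Then $(a'-\rho)^2-(a-\rho)^2=4AB$ and $b'^2-b^2=-4zQ^2\sin^2\alpha$. Also $b'/b=|1-z|/(1+z)$. With $\Gamma=-2zB^2+h(a')-h(a)$, we obtain the exact identities
\begin{align}
U'-U&=-2z(Q^2-\rho^2)+\Gamma,\label{dU}\\
W'-W&=-\mathcal E(r)+2(1-\rho^2)(\artanh z-z)+\Gamma\qquad(b>0,\ |z|<1).\label{dW}
\end{align}

\begin{lem}\label{lem:gamma}
Let $R$ be large and $a\ge0.49$.
\begin{enumerate}
\item[(i)] If $B\ge0$, then $\Gamma\le0$, with strict inequality if $B>0$.
\item[(ii)] If $B<0$ and $a'\ge\rho$, then $\Gamma\le0$. If $B<0$ and $a'<\rho$, then $r'<1$ and $\Gamma\le0.8\,\mathcal E(r')$.
\item[(iii)] If $r\le1.6$, then $2(1-\rho^2)(\artanh z-z)\le0.8\,\mathcal E(r)\mathbf 1\{r>1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $B=0$ then $\Gamma=0$, so let $B>0$. If $z>0$, the claim holds because $h$ is nonincreasing. If $z\le0$, then $Q\cos\alpha=a+|A|$, so $-2zB^2\le2|A|B^2/a$. On the other hand,
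\[
3a\big(h(a)-h(a')\big)\ge(|A|+B)^3-(|A|-B)_+^3>6|A|B^2 .
\]
For $|A|\ge B$, the middle expression equals $6A^2B+2B^3$. For $|A|<B$, it is positive and at least $\frac{27}4|A|B^2$. This proves (i).

(ii) Let $\beta=-B>0$ and $u=\rho-a'=\beta-A$. Since $\beta\le Q-\rho=o(1)$, we have $u\le0.52$. Also $\cos\alpha\ge\rho/Q$. If $u\le0$, then $z>0$ and $h(a')=0$, so $\Gamma\le0$. Now let $u>0$ and set
\[
k(t)=\frac1{\rho-t}+\frac{t}{3(\rho-t)^2}=\frac{3\rho-2t}{3(\rho-t)^2}.
\]
This function is increasing on $[0,\rho)$, and $\frac{d}{dt}h(\rho-t)=t_+^2k(t)$. We claim that
\begin{equation}\label{twoclaims}
\Gamma\le2(1-\rho)u^2k(u),\qquad 0<2Q-r\le1+u/\rho .
\end{equation}
Note that $(2Q-r)\cos\alpha=\rho+u$, which gives the positivity.

Suppose first that $z\le0$. Then $Q\le1$, so $\beta\le1-\rho$ and $\cos\alpha\ge\rho$. This gives the second claim. Since $u=|A|+\beta$ and $1/(Q\cos\alpha)\le1/\rho\le k(u)$,
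\[
\Gamma\le k(u)\Big(2|A|\beta^2+\frac{u^3-(|A|-\beta)_+^3}{3}\Big)\le2\beta u^2k(u).
\]
For $|A|\ge\beta$, the last step follows by expanding. For $|A|<\beta$, it follows from $u\le2\beta$ and $4|A|\beta\le u^2$.

Suppose next that $z>0$. Then $Q-1=o(1)(r-1)$, so $2Q-r\le1$ and $A\ge Q-1$. Hence $u\le1-\rho$ and $\Gamma\le h(a')\le u^3k(u)$. This proves \eqref{twoclaims}.

By \eqref{planar} and \eqref{twoclaims}, $r'^2\le(1+u/\rho)^2-4\rho u=(1-u)^2+o(1)u$. Thus $1-r'\ge(1-o(1))u>0$. From \eqref{asym} and \eqref{diss},
\[
\mathcal E(r')\ge(1-o(1))\frac{\kappa u^2(4-2u)}{(1-u)^2},\qquad
\Gamma\le(1+o(1))\frac{\kappa u^2(3-2u)}{(1-u)^2}.
\]
Since $(3-2u)/(4-2u)\le3/4$, (ii) follows.

(iii) For $r\le1$ the left side is nonpositive. For $t=r-1\in(0,0.6]$, its ratio to $\mathcal E(r)$ is at most
\[
(3+o(1))\,\frac{\artanh t-t}{t^2}\cdot\frac{(1+t)^2}{2+t}.
\]
Both fractions increase in $t$. As $\artanh0.6=\log2$, the value at $t=0.6$ is below $0.77+o(1)$.
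\end{proof}

\subsection{Global Convergence of the Planar Map}\label{sec:global}
\paragraph{An absorbing set.}
Let $\mathcal K=\{a\ge0.49,\ U\le0.36\}$. On $\mathcal K$, we have $a\le\rho+0.6$ and $r^2\le a^2+0.72-2(a-\rho)^2$. The right side increases for $a\le2\rho$, so $r\le1.6$. We claim that every orbit enters $\mathcal K$ and stays there. This remains true if each step is perturbed by at most $\xi$, for $\xi$ small enough in terms of $(R,\eta)$.

If $a\le0.495$, then $Q\cos\alpha\le Q(0.495)<\rho$, so $a$ increases by a fixed amount. If $a>0.495$, then $a'\ge a-o(1)>0.494$. Hence $\{a\ge0.49\}$ is eventually entered and never left. On this set we use \eqref{dU} and Lemma \ref{lem:gamma}.
\begin{itemize}
\item If $r\ge1.01$, then either $B\ge0$, or $A>|B|$ and $a'>\rho$. So $\Gamma\le0$ and $U'-U\le-c(1-\rho^2)r$.
\item If $r\le1.01$ and $U\ge0.355$, then $(a-\rho)^2+h(a)\le0.51^2+0.51^3/1.47<0.351$. So $b^2\ge0.008$ and $B\in[0.003,0.6]$. Since $z=A/(\rho-B)$, the quantity $\Gamma$ is a continuous function of $(a,B,\rho)$. By the proof of (i), it is negative on $[0.49,1.01]\times[0.003,0.6]\times[0.99,1]$. Hence $U'-U\le-c+o(1)$.
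\item If $U\le0.355$, then $U'\le0.355+o(1)$.
\end{itemize}
A perturbation changes $U'$ by $O(\xi r)$, so the claim follows. We now fix $R_0$ large enough for all the preceding estimates.

\paragraph{Convergence.}
Consider an unperturbed orbit starting in $\mathcal K$ with $b>0$. Then $|z|<1$ throughout, so $b$ stays positive. Summing \eqref{dW} and applying Lemma \ref{lem:gamma},
\[
W_T-W_0\le-0.2\sum_{t<T}\mathcal E(\|v_t\|)+\mathcal E(\|v_T\|).
\]
Since $W$ is bounded below on $\mathcal K$, we get $\|v_t\|\to1$. The last identity in \eqref{planar} gives $a_t\to\rho$. Thus $(a_t,b_t)\to p_*:=(\rho,\sqrt{1-\rho^2})$.

\paragraph{Linear stability.}
At a unit vector $v$ we have $\nabla\Psi(v)=-I+2(1-\kappa)vv^\top$. Hence the planar map has Jacobian
\[
J_*={\rm diag}(1,-1)\big(-I+2(1-\kappa)p_*p_*^\top\big)
\]
at $p_*$. Its determinant is $1-2\kappa$ and its trace is $2(1-\kappa)(2\rho^2-1)$. Therefore $|\det J_*|<1$ and $|{\rm tr}\,J_*|<1+\det J_*$. Both eigenvalues lie inside the unit circle, so $J_*$ is a strict contraction in some norm $\|\cdot\|_*$ on $\mathbb R^2$.

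\subsection{Passing to the Empirical Loss}
From now on constants may depend on $(R,\eta)$, but not on $d$. Let $\Psi_n$ be the rescaled empirical GD map. By Lemma \ref{lem:conc}, with $\xi=C\sqrt D$,
\[
\|\Psi_n-\Psi\|\le\xi\ \text{ on }\mathbb R^d,\qquad\|\nabla\Psi_n-\nabla\Psi\|\le\xi\ \text{ on }\{\|v\|\le2\}.
\]
The population case is $\xi=0$. We choose a small $\bar b>0$, and then take $C_1$ so large that $\xi$ is much smaller. Every orbit of $\Psi_n$ enters $\mathcal K$, after which there are two cases.

\paragraph{Case 1: $b_t<\bar b$ for all large $t$.}
We show that this occurs only for a null set of initializations, in the spirit of \cite{LSJR}. Here
$a'=a-2(Q(a)-\rho)+O(\bar b^2+\xi)$.
The unperturbed map is a strict contraction on $[0.49,1.6]$ with fixed point $r_0$. So the orbit eventually stays in the closed ball $\mathcal B$ of radius $2\bar b$ about $r_0e$. On $\mathcal B$,
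\[
\nabla\Psi_n=(1-2Q'(r_0))ee^\top-(2\gamma-1)P+O(\bar b+\xi),\qquad 0<1-2Q'(r_0)<1<2\gamma-1 .
\]
Suppose two orbits remain in $\mathcal B$ and their difference $u\ne0$ satisfies $\|Pu\|\ge|\ip eu|$. Then this inequality persists and $\|Pu\|$ grows geometrically, which is impossible. Hence the closed set of points whose orbit stays in $\mathcal B$ meets each hyperplane $\{a={\rm const}\}$ at most once. By Fubini's theorem it is null.

The function $\det\nabla\Psi_n$ is real analytic. It is nonzero at $0$, because $\eta>8$ and $\nabla^2L(0)=I/4+O(\sqrt D)$. So $\Psi_n$ is a local diffeomorphism off a null set, and preimages of null sets are null. This proves the assertion.

\paragraph{Case 2: the orbit visits $\mathcal K\cap\{b\ge\bar b\}$.}
By Appendix \ref{sec:global}, this compact planar set lies in the basin of the linearly stable point $p_*$. A fixed number of steps maps it into a small $\|\cdot\|_*$-ball about $p_*$ on which the planar map is a strict contraction. By uniform continuity, the same holds for perturbed orbits when $\xi$ is small. Hence $(a_t,b_t)$ is asymptotically within $O(\xi)$ of $p_*$.

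If $\xi=0$, the vector $Pv_t$ stays on one line and eventually alternates in sign, so the theorem follows. Otherwise, let $w_t=Pv_t/\|Pv_t\|$. For all large $t$,
\begin{equation}\label{near}
v_t=\rho e+\sqrt{1-\rho^2}\,w_t+O(\xi),\qquad w_{t+1}=-w_t+O(\xi).
\end{equation}

\subsection{Exact Period Two}
Let $u_t=v_{t+2}-v_t$. We show that $\sum_t\|u_t\|<\infty$. By \eqref{near}, on the segment $[v_t,v_{t+2}]$ the matrix $\nabla\Psi_n$ is within $O(\xi)$ of a map that acts as $-I$ on $\{e,w_t\}^\perp$ and as $J_*$ from the basis $(e,w_t)$ to the basis $(e,-w_t)$. Let $X_t=\|(\ip{u_t}{e},\ip{u_t}{w_t})\|_*$, and let $Y_t$ be the norm of the remaining component of $u_t$. Since $u_{t+1}=\Psi_n(v_{t+2})-\Psi_n(v_t)$, there is $\lambda<1$ with
\[
X_{t+1}\le\lambda X_t+C\xi(X_t+Y_t),\qquad|Y_{t+1}-Y_t|\le C\xi(X_t+Y_t).
\]
Fix a small $c_0>0$. For small $\xi$, the cone $X\le c_0Y$ is forward invariant. If it is never entered, then $X_t$ and $Y_t<X_t/c_0$ decay geometrically, and we are done. Otherwise, for all large $t$,
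\begin{equation}\label{cone}
\ip{u_t}{\nabla\Psi_n(v)u_t}\le-\tfrac12\|u_t\|^2,\qquad\forall\,v\in[v_t,v_{t+2}].
\end{equation}

Write $\Psi_n(v)=v-\nabla\Phi(v)$ with $\Phi(v)=\eta L(r_\eta v)/r_\eta^2$. Consider the edge coupling of \cite{Litman},
\[
\mathcal A(v,\tilde v)=\Phi(v)+\Phi(\tilde v)-\tfrac12\|v-\tilde v\|^2,\qquad\mathcal A_t=\mathcal A(v_t,v_{t+1}).
\]
Direct computation gives $\nabla\mathcal A(v_t,v_{t+1})=(0,-u_t)$. The Hessian of $\mathcal A$ in its first argument is $-\nabla\Psi_n$. By symmetry, Taylor's formula and \eqref{cone},
\[
\mathcal A_{t+1}-\mathcal A_t=\mathcal A(v_{t+2},v_{t+1})-\mathcal A(v_t,v_{t+1})\ge\tfrac14\|u_t\|^2 .
\]
The orbit is bounded, so $\mathcal A_t$ increases to a finite limit $\mathcal A_\infty$. Put $g_t=\mathcal A_\infty-\mathcal A_t$.

We conclude as in \cite{AMA}. The \L ojasiewicz inequality states that a real analytic function $\mathcal A$ satisfies $|\mathcal A-\mathcal A(p)|^{\vartheta}\le C_p\|\nabla\mathcal A\|$ near any point $p$, for some $\vartheta\in(0,1)$. Cover the compact set of limit points of $(v_t,v_{t+1})$ by finitely many such neighborhoods. This gives $g_t^\vartheta\le C'\|u_t\|$ for large $t$, where $C'$ and $\vartheta$ may depend on the orbit. If some $g_t$ vanishes, then all later $u_t$ vanish. Otherwise, by concavity,
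\[
g_t^{1-\vartheta}-g_{t+1}^{1-\vartheta}\ge(1-\vartheta)g_t^{-\vartheta}\frac{\|u_t\|^2}{4}\ge\frac{1-\vartheta}{4C'}\|u_t\|.
\]
Thus $\sum_t\|u_t\|<\infty$, and the even and odd subsequences converge. Since $\rho r_\eta=\gamma R$, \eqref{near} locates their limits as in \eqref{cycle} and shows that they are distinct. Finally, Lemma \ref{lem:conc} gives $S(\theta^\pm)=m(\|\theta^\pm\|)+O(\xi)=2/\eta+O(\xi)$. \qed

\section{Proof of Theorem \ref{thm:avg} (Estimation without Convergence)}\label{app:avg}
We work on the event of Lemma \ref{lem:conc} and write $Z=\nabla L-\nabla\calL$. Summing \eqref{anygd} and bounding $\|\theta_T\|$ by Lemma \ref{lem:bdd} gives $\|\overline{\nabla L}\|\lesssim\tau_T$. Take the component along $e$. By Lemma \ref{lem:mom} and $\sqrt{D\Delta^3}\le\sqrt{RD}\,\Delta^2$,
\[
\overline{G_e}\le G_e(\theta^*)+C\sqrt{RD}\;\overline{\Delta^2}+C\tau_T .
\]
Now $\Delta^2\lesssim G_e+R^{-2}$, $G_e(\theta^*)\lesssim R^{-2}$, and $RD$ is small. Absorbing the middle term and applying Jensen's inequality,
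\begin{equation}\label{avg}
\overline{\Delta^2}\lesssim R^{-2},\qquad
\|\overline{\nabla\calL}\|\lesssim\sqrt{D/R}+\tau_T,\qquad
|\ip{e}{\overline{\nabla\calL}}|\lesssim\sqrt{D/R^3}+\tau_T .
\end{equation}

\paragraph{Part (a).}
By Lemma \ref{lem:exp} and $H_0e=0$, we have $\nabla\calL(\theta)=H_0\theta/\|\theta\|+O(\Delta^2)$ for all $\theta$. Also $\ip{e}{\theta/\|\theta\|}=1-O(\Delta^2)$. Average these two relations, and use \eqref{avg} and $H_0\succeq cP$.

\paragraph{Part (b).}
Here $\overline F=q(R)e+\overline{\nabla\calL}$ with $q(R)\asymp1$, and $\hat\theta$ has the direction of $\overline F$. So \eqref{avg} gives the direction bound. Since $D/R\le\sqrt{D/R^3}$,
\[
|q(\|\hat\theta\|)-q(R)|\lesssim|\ip{e}{\overline{\nabla\calL}}|+\|\overline{\nabla\calL}\|^2\lesssim\sqrt{D/R^3}+\tau_T .
\]
The right side is a small multiple of $R^{-2}$, and $q'\asymp R^{-3}$ on $[R/2,2R]$. Hence $\|\hat\theta\|$ lies in this interval and $|\|\hat\theta\|-R|\lesssim\sqrt{R^3D}+R^3\tau_T$. Adding $R$ times the direction error completes the proof. \qed

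\section{Technical Lemmas}\label{app:lem}
Throughout, Assumption \ref{as} holds, $(x,y)$ is one sample, $r=\|\theta\|$, and $w=\theta/r$ (with $w=e$ if $\theta=0$). By integration, marginals of $x$ of dimension one and two satisfy the same upper bounds with other constants. The gradient bound shows that all these densities are bounded below on a ball of constant radius about $0$.

\begin{lem}[Moments]\label{lem:mom}
For a unit vector $v$, let
\[
\chi_v(\theta)=|s(x^\top\theta)-\mathbf 1\{x^\top v>0\}|,\qquad
\Delta_v=\angle(v,\theta)+\frac1{1+r},\qquad G_v(\theta)=\E\big[\chi_v(\theta)|x^\top v|\big].
\]
For all unit vectors $u$ and integers $k\ge1$,
\[
\E\big[\chi_v(\theta)(1+|x^\top u|)^{2k}\big]\le C^kk!\,\Delta_v,\qquad
\E\big[\chi_v(\theta)|x^\top v|^k\big]\le C^kk!\,\Delta_v^{k+1}.
\]
The same bounds hold with $\exp(-|x^\top\theta|)$ in place of $\chi_v(\theta)$. Moreover,
\[
G_v(\theta)\asymp\Delta_v^2,\qquad\ip{v}{\nabla\calL(\theta)}=G_v(\theta^*)-G_v(\theta).
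\]
\end{lem}
\begin{proof}
For $\theta=0$ the bounds are immediate, so let $\theta\neq0$ and $\varphi=\angle(v,\theta)$. Let $\mathcal W$ be the event that $x^\top v$ and $x^\top w$ have different signs. Then $\chi_v(\theta)\le\exp(-r|x^\top w|)+\mathbf 1_{\mathcal W}$. Only three directions are involved, so by Gaussian domination and scaling it suffices to prove the upper bounds for $x\sim N(0,I_3)$.

The wedge $\mathcal W$ has probability $\varphi/\pi$ and is independent of $\|x\|$. On it, $|x^\top v|\le\varphi\|x\|$. For the exponential term, write $x^\top v=g\cos\varphi+g'\sin\varphi$, with $g=x^\top w$ and $g'$ an independent standard normal, and decompose $x^\top u$ likewise. Then use
\[
\E[\exp(-r|g|)|g|^k]\le\frac{Ck!}{(1+r)^{k+1}},\qquad\E[\exp(-r|g|)g^{2k}]\le\frac{C^{k+1}k!}{1+r}\qquad(k\ge0).
\]

For the lower bound on $G_v$, the event $\mathcal W\cup\{|x^\top\theta|\le1\}$ has probability $\pi_0\gtrsim\Delta_v$, and $\chi_v\ge s(-1)$ on it. Since $x^\top v$ has a bounded density, the integral of $|x^\top v|$ over this event is $\gtrsim\pi_0^2$. The last identity follows from $(s(x^\top\theta)-\mathbf 1\{x^\top v>0\})x^\top v=-\chi_v(\theta)|x^\top v|$.
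\end{proof}

\begin{lem}[Homogeneous approximation]\label{lem:exp}
Let $f(\theta)=\E[(x^\top\theta)_+-\mathbf 1\{x^\top e>0\}x^\top\theta]$, and let $p_v$ be the density of $x^\top v$.
\begin{enumerate}
\item[(i)] The function $f$ is positively homogeneous and $C^3$ off the origin. On any fixed annulus, its derivatives up to order three are $O(1)$ and locally $O(1)$-Lipschitz. Moreover $f(e)=0$, $\nabla f(e)=0$, $-\ip{e}{\nabla f(w)}\asymp\alpha^2$, and $H_0:=\nabla^2f(e)$ satisfies $cP\preceq H_0\preceq CP$.
\item[(ii)] We have $\nabla\calL(\theta)=\nabla f(w)+O((1+r)^{-2}+R^{-2})$. For $r\ge1$, $\nabla^2\calL(\theta)=\nabla^2f(\theta)+O(r^{-2})$.
\item[(iii)] For $r\ge R$,
\[
\ip{e}{\nabla\calL(\theta)-\nabla f(w)}=\frac{\pi^2}6p_e(0)\Big(\frac1{R^2}-\frac1{r^2}\Big)+O\Big(\frac{\alpha+1/R}{R^2}\Big).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Take orthonormal $w,v$, and let $p$ be the density of $(x^\top w,x^\top v)$. The function $\phi(t)=\E(x^\top w+tx^\top v)_+$ satisfies
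\[
\phi''(t)=\int z^2p(-tz,z)\,dz .
\]
So $\phi''(0)\asymp1$, and the derivatives of $\phi$ of orders one to four are bounded. By homogeneity, along the line $w+t(\lambda w+\mu v)$ and for small $t$, the function $f$ equals $(1+t\lambda)\phi(t\mu/(1+t\lambda))$ plus an affine function. Hence all directional derivatives up to order four are $O(1)$ on a fixed annulus. These bounds pass to mollifications of $f$, and by polarization to their full derivative tensors. The Arzel\`a--Ascoli theorem gives the stated regularity.

Next, $\nabla f(w)=\E[(\mathbf 1\{x^\top w>0\}-\mathbf 1\{x^\top e>0\})x]$. So $\nabla f(e)=0$ and $-\ip{e}{\nabla f(w)}=\lim_{r\to\infty}G_e(rw)\asymp\alpha^2$. Homogeneity gives $H_0e=0$, and $\phi''(0)\asymp1$ gives the bounds on $H_0$.

(ii) Write $\nabla\calL(\theta)=\nabla f(w)+\beta(\theta)-\beta(\theta^*)$, where $\beta(\theta)=\E[(s(x^\top\theta)-\mathbf 1\{x^\top w>0\})x]$. Clearly $\|\beta\|=O(1)$. For a unit vector $v$, let $h_j(t)=p_w(t)\E[(x^\top v)^j\,|\,x^\top w=t]$ for $j=1,2$. These functions and their first two derivatives are bounded. The kernel $s(t)-\mathbf 1\{t>0\}$ is odd, decays exponentially and has first moment $-\pi^2/6$. Hence, for $r\ge1$,
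\[
\ip{v}{\beta(\theta)}=\frac1r\int\big(s(t)-\mathbf 1\{t>0\}\big)h_1(t/r)\,dt=-\frac{\pi^2h_1'(0)}{6r^2}+O(r^{-3}).
\]
Similarly, $\ip{v}{\nabla^2\calL(\theta)v}=r^{-1}\int s'(t)h_2(t/r)\,dt=h_2(0)/r+O(r^{-2})$. By the formula for $\phi''(0)$, $h_2(0)/r=\ip{v}{\nabla^2f(\theta)v}$.

(iii) For $v=w$ we have $h_1'(0)=p_w(0)$. This is a line integral of the density on a plane containing $e$ and $w$, so $p_w(0)=p_e(0)+O(\alpha)$. Also $\ip{e-w}{\beta(\theta)}=O(\alpha/r^2)$. Apply the last display to $\theta$ and to $\theta^*$.
\end{proof}

The next lemma extends the variance-sensitive Bernstein bound of \cite[Appendix A.1.1]{CM1} from $\theta^*$ to all parameters.

\begin{lem}[Localized concentration]\label{lem:conc}
If $RD\le c$, then with probability at least $1-n^{-d}$, the error $Z=\nabla L-\nabla\calL$ satisfies
\begin{gather*}
\|Z(\theta)\|\lesssim\sqrt{D\Delta(\theta)},\qquad|\ip{e}{Z(\theta)}|\lesssim\sqrt{D\Delta(\theta)^3},\qquad\forall\,\theta\in\mathbb R^d,\\
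\|\nabla Z(\theta)\|\lesssim\sqrt{D/(1+r)}+D,\qquad\forall\,\|\theta\|\le n .
\end{gather*}
\end{lem}
\begin{proof}
We use Bernstein's inequality \cite[Theorem 2.10]{BLM}. If $\E|Y|^k\le\frac{k!}2\nu M^{k-2}$ for all $k\ge2$, then the mean of $n$ independent copies is within $\sqrt{2\nu t/n}+Mt/n$ of $\E Y$ with probability at least $1-2\exp(-t)$.

We have $|s(x^\top\theta)-y|\le1$ and $\E[|s(x^\top\theta)-y|\mid x]\le\chi_e(\theta)+\chi_e(\theta^*)$. So by Lemma \ref{lem:mom}, the variables
\[
(s(x^\top\theta)-y)x^\top u\qquad\text{and}\qquad\exp(-|x^\top\theta|)|x^\top u|
\]
satisfy the moment condition with $(\nu,M)=(C\Delta,C)$ for unit $u$, and with $(C\Delta^3,C\Delta)$ for $u=e$. Taking $v=w$ in that lemma, $s'(x^\top\theta)(x^\top u)^2$ satisfies it with $(C/(1+r),C)$.

Take $t=Cd\log n$. Apply a union bound over $\theta$ in an $n^{-10}$-net of $\{r\le n^5\}$ and over $u$ in a $\frac14$-net of the unit sphere containing $e$. Since $D\le1/R\le\Delta$, this gives the claimed bounds on the net.

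Each coordinate of $x$ is sub-Gaussian, so $\max_i\|x_i\|\le n$ except with probability $Cnd\exp(-cn^2/d)\le n^{-d}/2$. All the averages above are then $O(n^3)$-Lipschitz in $\theta$. The discretization error $O(n^{-7})$ is negligible because $D,\Delta\ge1/n$. Also, $\Delta$ changes by at most a constant factor between a point and its net point. This proves the lemma for $r\le n^5$.

For $r>n^5$, let $\tilde\theta=n^5w$. Then $\Delta(\tilde\theta)\asymp\Delta(\theta)$ and $|s(x^\top\theta)-s(x^\top\tilde\theta)|\le\exp(-|x^\top\tilde\theta|)$. So $|\ip{u}{Z(\theta)-Z(\tilde\theta)}|$ is at most the sum of the empirical and population means of $\exp(-|x^\top\tilde\theta|)|x^\top u|$. The population mean is $O(n^{-5})$, and the deviation was bounded above.
\end{proof}

\begin{lem}[Boundedness]\label{lem:bdd}
On the event of Lemma \ref{lem:conc}, with $RD\le c$, every recursion \eqref{anygd} with $\|\zeta_t\|\le cR^{-2}$ satisfies $\|\theta_t\|\le\|\theta_0\|+C(R+\max_j\eta_j)$.
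\end{lem}
\begin{proof}
By Lemmas \ref{lem:mom} and \ref{lem:conc}, $\|\nabla L(\theta)\|\lesssim\Delta$ and
$|\ip wZ|\le|\ip eZ|+\alpha\|Z\|\lesssim\sqrt{RD}\,\Delta^2$. Also
\[
\ip{w}{\nabla\calL(\theta)}=G_w(\theta^*)-G_w(\theta)\ge c(\alpha+1/R)^2-C(1+r)^{-2}.
\]
Hence, for $r\ge CR$, the vector $g=\nabla L(\theta)+\zeta$ satisfies $\ip wg\ge c\Delta^2$ and $\|g\|\le C\Delta$. It follows that
\[
\|\theta-\eta g\|^2\le r^2-2c\eta r\Delta^2+C\eta^2\Delta^2\le r^2\qquad\text{if }r\ge C'(R+\eta).
\]
Otherwise the norm grows by $O(\eta)$ in one step. The claim follows by induction.
\end{proof}

\end{document}
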